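\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\db}{\bar{\partial}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Optimal Unfolding of the Eigenvalues of Random Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
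We ask how many eigenvalues of an $N\times N$ random normal matrix with
potential $V$ can be carried, by some injective Borel map, onto a piece of the
Ginibre process with a small error in total variation. Consider a bulk point
near which $V$ is smooth and strictly subharmonic, and at which the Gaussian
curvature $\kappa$ of the metric $\frac14\Delta V|dz|^2$ is not zero. For discs
about this point, and for other convex windows of fixed shape, the answer is
$o(N^{2/3})$. For a disc holding about $aN^{2/3}$ eigenvalues the least possible
error converges to
\[
\erf\Big(\frac{|\kappa|\,a^{3/2}}{16\sqrt6}\Big),
\]
and equal--area maps attain this limit. A corollary is that a radial potential
can be unfolded on fixed open subsets of its smooth bulk only where it is a
multiple of $|z|^\alpha$ or of $\log^2|z|$, up to a harmonic term.
\end{abstract}

\section{Introduction and statement of the main result}

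Ginibre \cite{Gin} found that the eigenvalues of a large complex Gaussian
matrix, seen at the scale of their spacing, approach the determinantal process
$G$ with kernel
\[
\mathbb K(z,w)=e^{z\bar w-|z|^2/2-|w|^2/2}
\]
relative to the measure $d\lambda=d^2z/\pi$. The same limit appears for the set
$X_N$ of eigenvalues of a random normal matrix, whose joint density is
\begin{equation}\label{PN}
Z_N^{-1}e^{-N\sum_{i=1}^N V(z_i)}\prod_{1\le i<j\le N}|z_i-z_j|^2 .
\end{equation}
See \cite{CZ,VPM} for radial potentials and \cite{AHM2,Ber} for general smooth
ones. These limits describe windows with a bounded number of eigenvalues. On
larger windows universality is known for particular observables, such as smooth
linear statistics \cite{AHM2,BBNY,LS}.

Veneziani, Pereira and Marchetti \cite{VPM1,VPM} observed that for
$V(z)=|z|^\alpha$ a single nonlinear substitution, $z\mapsto\sqrt N z^{\alpha/2}$,
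turns the leading term of the integral kernel into $\mathbb K$. They named this
conformal universality. It suggests a question. \emph{For a general potential,
how large a part of the spectrum becomes indistinguishable from $G$ after the
best possible change of variable?}

Such a change of variable is called an unfolding. In the bulk of convex analytic
Hermitian models it brings the kernel close to the sine kernel on macroscopic
intervals \cite{SV}. In the plane one would like it both to flatten the density
and to preserve local isotropy \cite{AKMP}. Numerical studies have used
equal--area maps \cite{MPW} as well as conformal maps \cite{LYPC}, and it is
noted in \cite{JP} that a spectrum can be unfolded onto the plane when the metric
defined by its density is flat. We know of no earlier result on the least error
of an unfolding when this metric is curved. The present work computes that error.

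We assume that $V:\C\to\mathbb R$ is continuous and that
$\liminf_{|z|\to\infty}V(z)/\log|z|^2>1$. By the \emph{bulk} $\mathcal B$ we mean
the set of interior points of the support of the equilibrium measure near which
$V$ is $C^\infty$ and $\rho=\Delta V/4$ is positive. There the equilibrium
measure equals $\rho\,d\lambda$ (see \cite{ST}), and the metric $\rho|dz|^2$ has
Gaussian curvature
\[
\kappa=-\frac{\Delta\log\rho}{2\rho}.
\]
Let $\tv(X,Y)=\sup_A|\mathbb P(X\in A)-\mathbb P(Y\in A)|$. For a point process
$X$ and a Borel set $W$, the \emph{unfolding error} is
\begin{equation}\label{D}
\mathcal D(X;W)=\inf_\phi\ \tv\big(\phi(X\cap W),\,G\cap\phi(W)\big)
=\inf_\phi\ \tv\big(X\cap W,\,\phi^{-1}(G)\big),
\end{equation}
where $\phi$ runs over all nonrandom injective Borel maps $W\to\C$. No continuity
is required. Such maps take Borel sets to Borel sets, so (\ref{D}) is well
defined. It is nondecreasing in $W$, and it does not change when an injective
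Borel map is applied to both $X$ and $W$. Finally, for a bounded domain $\Omega$
we define an $H^{-2}$ norm by
\begin{equation}\label{norm}
\|f\|_\Omega=\sup\Big\{\int f\psi\,d\lambda:\ \psi\in C_c^\infty(\Omega;\mathbb R),\
\int(\Delta\psi)^2d\lambda=1\Big\}.
\end{equation}

\begin{theorem}\label{main}
Let $p\in\mathcal B$ and suppose that
\[
\kappa\big(p+z/\sqrt{\rho(p)}\big)=\kappa_m(z)+O(|z|^{m+1}),
\]
where $\kappa_m$ is a nonzero homogeneous polynomial in $z,\bar z$ of degree
$m\ge0$. Let $\Omega$ be a bounded convex domain containing $0$, and let
$W_N=p+r_N\Omega/\sqrt{\rho(p)}$, where $r_N>0$ and
$\sqrt N\,r_N^{m+3}\to s\in[0,\infty]$. Then
\begin{equation}\label{limit}
\lim_{N\to\infty}\mathcal D(X_N;W_N)=\erf\Big(\frac{s\,\|\kappa_m\|_\Omega}{\sqrt8}\Big).
\end{equation}
The limit is the same if the infimum in (\ref{D}) is restricted to smooth maps
that carry $N\rho\,d\lambda$ to $d\lambda$.
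\end{theorem}

\begin{remark}
The generic case is $m=0$, that is, $\kappa(p)\ne0$. The critical radius is then
$N^{-1/6}$. We have $\|1\|_\Omega^2=\int\psi\,d\lambda$, where
$\psi\in H_0^2(\Omega)$ solves $\Delta^2\psi=1$; this $\psi$ is the deflection of
a clamped plate under a uniform load. For the unit disc $\psi=(1-|z|^2)^2/64$ and
$\|1\|_\Omega^2=1/192$. The disc $W_N$ holds about $Nr_N^2$ eigenvalues, and
$Nr_N^2\sim aN^{2/3}$ gives the formula in the abstract.
\end{remark}

\begin{remark}
The obstruction is not the density, which an unfolding can remove. An equal--area
map of a curved surface has to shear, and the shear is detected by the directions
of the segments that join nearby eigenvalues; see (\ref{T}).
\end{remark}

\begin{remark}
The comparison of Coulomb gases by transport, and the pair statistic $A_n$ of
Section \ref{S3}, come from \cite{AHM3,BBNY,LS}. There this statistic is an error
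term, called the anisotropy or angle term. Here it is the leading term, and we
need its limit law. A central limit theorem for a different pair statistic, the
Green energy, is proved in \cite{Wu}. The passage from likelihood ratios to tests
is Le Cam's (see \cite{vdV}). Theorem \ref{main} has a deterministic analogue due
to Maor and Shachar \cite{MS}: the least elastic energy needed to flatten a small
Riemannian ball is given, to leading order, by a squared norm of its curvature.
As they do, we use the rigidity theorem of \cite{FJM}.
\end{remark}

For windows that do not shrink, the theorem explains the special position of the
potentials of \cite{VPM}.

\begin{corollary}\label{cor}
Let $W\subset\mathcal B$ be a fixed open set.
\begin{itemize}
\item[(a)] If $\kappa\not\equiv0$ on $W$, then $\mathcal D(X_N;W)\to1$.
\item[(b)] If $W$ is relatively compact in a simply connected domain
$U\subset\mathcal B$ on which $\rho=|f'|^2$ with $f$ univalent, then
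$\mathcal D(X_N;W)=O(e^{-c\sqrt N})$ for some $c>0$.
\item[(c)] Let $V$ be radial on an open annulus $A\subset\mathcal B$ about the
origin. Every point of $A$ has a neighborhood on which the unfolding error tends
to $0$ if and only if, on $A$,
\[
V=a|z|^\alpha+b\log|z|+b'\qquad\text{or}\qquad V=a\log^2|z|+b\log|z|+b'
\]
for some real $a>0$, $\alpha\neq0$, $b$ and $b'$.
\end{itemize}
\end{corollary}

Section \ref{S2} collects facts on determinantal processes and their kernels.
Section \ref{S3} finds the likelihood ratio of a slightly deformed ensemble, and
Section \ref{S4} deals with arbitrary Borel maps. Theorem \ref{main} is proved in
Section \ref{S5} and Corollary \ref{cor} in Appendix \ref{SA}.

\section{Determinantal processes and locality of the integral kernel}\label{S2}

For a configuration $\xi$ we write $\xi(f)=\sum_{x\in\xi}f(x)$ and
$\xi[k]=\sum_{x\ne y\in\xi}k(x,y)$. Pair functions $k$ are real and symmetric.
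Integrals and norms refer to $\lambda$ unless another measure is shown. The
constants $c,C>0$ may change from line to line.

If $\tv(X,Y)\le1-\eta$, then $X$ and $Y$ can be coupled so as to agree with
probability at least $\eta$. Chebyshev's inequality for $T(X)-T(Y)$ then gives,
for any statistic $T$,
\begin{equation}\label{cheb}
|\E T(X)-\E T(Y)|\le\eta^{-1/2}\Big(\sqrt{\Var T(X)}+\sqrt{\Var T(Y)}\Big).
\end{equation}
If $\xi$ is determinantal with a Hermitian kernel $K$ relative to a measure
$\nu$, then $\Var\xi(f)\le\E\,\xi(f^2)$. If $K$ is a projection, then
\begin{equation}\label{varlin}
\Var\xi(f)=\frac12\iint(f(x)-f(y))^2|K(x,y)|^2d\nu(x)d\nu(y).
\end{equation}

\begin{lemma}\label{pair}
Let $\xi$ have a Hermitian kernel with $|K|\le C_0$ and
$\int|K(x,y)|^2d\nu(y)\le C_0$. If $\nu\{y:k(x,y)\ne0\}\le M$ for all $x$, then
$\Var\xi[k]\le C(1+M)\iint k^2d\nu\,d\nu$, where $C$ depends only on $C_0$.
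\end{lemma}

\pf In terms of the correlation functions $\mathcal R_j$, which are bounded,
\[
\Var\xi[k]=2\int k^2\mathcal R_2\,d\nu^2+4\int k(x,y)k(x,z)\mathcal R_3\,d\nu^3
+\int(k\otimes k)(\mathcal R_4-\mathcal R_2\otimes\mathcal R_2)\,d\nu^4 .
\]
A permutation of $\{1,2,3,4\}$ that does not preserve $\{1,2\}$ crosses between
$\{1,2\}$ and $\{3,4\}$ at least twice. Hence
$|\mathcal R_4-\mathcal R_2\otimes\mathcal R_2|\le C\sum_{i\le2<j}|K(x_i,x_j)|^2$.
Put $k_1(x)=\int|k(x,y)|d\nu(y)$. By Schur's test the last two terms are at most
$C\int k_1^2d\nu$, and this is at most $CM\iint k^2d\nu\,d\nu$. \qed

\begin{lemma}\label{tv}
Let $K_1,K_2$ be restrictions of continuous Hermitian projection kernels to a
bounded set $W$. If $K_1$ has rank at most $N$ and $|K_1-K_2|\le\varepsilon$ on
$W\times W$, then the total variation distance between the two processes on $W$
is at most $CN\varepsilon\lambda(W)$.
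\end{lemma}

\pf If $0\le K\le K'\le1$ are trace class operators, their processes can be
coupled so that the first is contained in the second (\cite{Gol},
\cite[Theorem 3.8]{Lyo}). Their distance is thus at most
$\operatorname{tr}(K'-K)$. We may assume that $\delta=\varepsilon\lambda(W)\le1$.
Both the norm of $K_1-K_2$ and the modulus of its trace are at most $\delta$, and
its positive part has rank at most $N$. So its operator absolute value $B$ has
trace at most $(2N+1)\delta$. Now $K_3=(K_1+B)/(1+\delta)$ is a positive
contraction, and $K_i/(1+\delta)$ lies below both $K_i$ and $K_3$ for $i=1,2$.
Each of these four comparisons costs at most $CN\delta$. \qed

For a smooth real function $Q$ on an open set $U\subset\C$, put
$\db_Qf=e^{-Q/2}\db(e^{Q/2}f)$. Let $\mathcal H$ be a closed subspace of
$L^2(U)\oplus\mathcal L$, where the Hilbert space $\mathcal L$ stands for the
functions outside $U$, and let $P$ be the orthogonal projection on $\mathcal H$.

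\begin{definition}\label{type}
The kernel $K$ of $P$ has type $(U,Q)$ with constant $C_0$ if $|\Delta Q|\le C_0$,
if $\db_Qf=0$ on $U$ for all $f\in\mathcal H$, and if
\begin{equation}\label{H}
\|f-Pf\|\le C_0\|\db_Qf\|
\end{equation}
for all Lipschitz functions $f$ with compact support in $U$.
\end{definition}

If $h$ is holomorphic on $U$, multiplication by $e^{i\operatorname{Im}h}$ turns
type $(U,Q)$ into type $(U,Q+2\operatorname{Re}h)$. This changes neither $|K|$ nor
the point process. We call it a change of gauge.

Inequality (\ref{H}) comes from H\"ormander's theorem \cite[Section 4.2]{Hor}: if
$\varphi$ is subharmonic in $\C$, and is smooth with $\Delta\varphi>0$ near the
compact support of $g\in L^2$, then $\db u=g$ has a solution with
$\int|u|^2e^{-\varphi}\le4\int|g|^2e^{-\varphi}/\Delta\varphi$. For instance, the
Ginibre kernel of constant intensity $a$ has type $(\C,a|z|^2)$.

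For (\ref{PN}) we follow \cite{AHM1}. Twice the logarithmic potential of the
equilibrium measure, with a suitable sign and additive constant, is a subharmonic
function $\hat V=2\log|z|+O(1)$ at infinity such that $\hat V\le V$ almost
everywhere and $\hat V=V$ on $\mathcal B$ (see \cite{ST}). Given $g$ with compact
support in $\mathcal B$, solve $\db u=\db g$ with $\varphi=N\hat V$. Then $g-u$ is
a polynomial of degree less than $N$, and
$\int|u|^2e^{-NV}\le\int|\db g|^2e^{-NV}/(N\rho)$. Now let $z=F(x)$ be a conformal
map of $U$ into a fixed compact subset of $\mathcal B$, with
$|F'|\asymp N^{-1/2}$. It follows that, in the variable $x$, the kernel of $X_N$
has type $(U,NV\circ F)$ with a constant independent of $N$.

Estimates like the next ones are well known \cite{AHM1,BBS,Chr}. We give a proof
because we need constants that depend on $C_0$ alone.

\begin{lemma}\label{local}
Let $K,K_1,K_2$ have types $(U,Q),(U,Q_1),(U,Q_2)$ with constant $C_0$, each being
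of finite rank or a Ginibre kernel of intensity in $[1/2,2]$. Let $\ell\ge4$, and
let $x,y\in U$ be at distance more than $\ell$ from $\partial U$. Then:
\begin{itemize}
\item[(a)] $\|\omega K(\cdot,y)\|\le C$, where $\omega=e^{c\min(|\cdot-y|,\ell)}$
on $U$ and $\omega=e^{c\ell}$ outside $U$.
\item[(b)] If $|Q_1-Q_2|\le\tau\le1$ on $U$, then
$|K_1(x,y)-K_2(x,y)|\le C(\tau+e^{-c\ell})$.
\end{itemize}
\end{lemma}

\pf On a unit disc $Q$ is a harmonic function plus a bounded one. Therefore
\begin{equation}\label{sub}
|f(z)|^2\le C\int_{B(z,1)}|f|^2\qquad\text{if }\db_Qf=0\text{ on }B(z,1)\subset U.
\end{equation}

(a) This is explicit for Ginibre kernels, so let $\dim\mathcal H<\infty$. For
$f\in\mathcal H$, the function $(\omega^{\pm1}-e^{\pm c\ell})f$ has compact
support in $U$, and (\ref{H}) gives
$\|(1-P)\omega^{\pm1}f\|\le cC_0\|\omega^{\pm1}f\|$. Take $c=1/(10C_0)$. The
spaces $\omega^{\pm1}\mathcal H$ have the same dimension as $\mathcal H$, so their
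projections satisfy $\|P_\pm-P\|\le1/10$. For $g=\omega K(\cdot,y)=P_+g$ we get,
by (\ref{sub}),
\[
\tfrac45\|g\|\le\|P_-g\|=\sup_{f\in\mathcal H}\frac{|f(y)|}{\|\omega^{-1}f\|}\le C .
\]

(b) If $|x-y|>\ell/2$, both kernels are $O(e^{-c\ell})$ by (a) and (\ref{sub}).
Otherwise take a cutoff $\zeta$ with bounded gradient, equal to $1$ on
$B(y,\ell-1)$ and supported in $B(y,\ell)$. The function
$f=\zeta e^{(Q_1-Q_2)/2}K_1(\cdot,y)$ has $\|\db_{Q_2}f\|\le Ce^{-c\ell}$ by (a).
By (\ref{H}) and (\ref{sub}), $f(x)=P_2f(x)+O(e^{-c\ell})$. Hence
\[
K_1(x,y)=\int\zeta(z)K_2(x,z)K_1(z,y)\,d\lambda(z)+O(\tau+e^{-c\ell}).
\]
Exchange the indices and the points, keeping $\zeta$, and take complex conjugates.
This gives the same formula for $K_2(x,y)$. \qed

\section{Ensembles defined by a small deformation and various estimates}\label{S3}

To avoid a spectral edge we work on the Riemann sphere, with spherical distance
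$d$. Fix a probability measure $\mu_0$ which has a smooth positive density on the
sphere and equals $\lambda$ on $\{|z|<1/2\}$. Put $D=\{|z|<1/4\}$ and
$D'=\{|z|\le1/3\}$. Let $v_n\to v$ in $C_c^\infty(D;\C)$ and, for large $n$, set
\[
\Phi_t=\id+\frac{t\,v_n}{\sqrt n},\qquad\mu_t=(\Phi_t)_*\mu_0=\rho_t\,\mu_0,\qquad
U_t(z)=2\int\log|z-y|\,d\mu_t(y).
\]
Let $\mathbb P_t$ be the law of $n+1$ points proportional to
\[
\prod_{i<j}|z_i-z_j|^2\prod_ie^{-nU_t(z_i)}d\mu_0(z_i),
\]
and let $\Q_t$ be its image under $\Phi_t^{-1}$. Thus $\Q_0=\mathbb P_0$. All
estimates in this section are uniform for bounded $t$.

The weight $Q=nU_t-\log(d\mu_0/d\lambda)$ has $\Delta Q\asymp n(1+|z|^2)^{-2}$,
and the entire functions in $L^2(e^{-Q})$ are the polynomials of degree at most
$n$. By H\"ormander's theorem, Lemma \ref{local} applies to $\mathbb P_t$ on
$|z|<2$ in the variable $\sqrt n\,z$. The same is true in the chart $1/z$, where
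the ensemble has the same form. Let $K_t$ be the kernel of $\mathbb P_t$ relative
to $\mu_0$. Lemma \ref{local}(a) and (\ref{sub}) give
\begin{equation}\label{decay}
|K_t(x,y)|\le Cn\,e^{-c\sqrt n\,d(x,y)} .
\end{equation}
Inserting this in (\ref{varlin}) and integrating $\nabla f$ along geodesics, we
obtain
\begin{equation}\label{dir}
\Var_{\Q_0}\xi(f)\le C\int|\nabla f|^2d\lambda .
\end{equation}
The Bergman kernel expansion for a fixed positive line bundle \cite{Zel} says,
in our normalization, that uniformly on the sphere
\begin{equation}\label{tian}
K_0(x,x)=n+O(1).
\end{equation}
We shall study the centered pair statistics
\[
I_t(k)=\iint_{x\ne y}k(x,y)\,d(\xi-n\mu_t)(x)\,d(\xi-n\mu_t)(y).
\]
In this section every pair function vanishes when both arguments lie outside $D$.

\begin{lemma}\label{mean}
We have $K_t(x,x)=n\rho_t(x)+O(\log^6n)$ on the sphere. Suppose that
$k=O(n^{-1/2})$ and that, for $x\in D'$ and $0<\varrho\le1$, the mean of
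$k(x,\cdot)$ on the circle $|y-x|=\varrho$ is $\bar k(x)+O(n^{-1/2}\varrho^2)$.
Then
\[
\E_{\mathbb P_t}I_t(k)=-n\int_{D'}\bar k\,d\mu_t+o(1).
\]
\end{lemma}

\pf Let $x\in D'$ and $\ell=\log^2n$. Since $\nabla\rho_t=O(n^{-1/2})$, on the
disc $|z|<3\ell$ the Laplacian of $nU_t(x+z/\sqrt n)$ is $4\rho_t(x)+O(\ell/n)$.
So there this function is the sum of $\rho_t(x)|z|^2$, a harmonic function and
$O(\ell^3/n)$. Lemma \ref{local}(b) gives
\begin{equation}\label{near}
|K_t(x,y)|=n\rho_t(x)e^{-n\rho_t(x)|x-y|^2/2}+O(\log^6n),\qquad|x-y|\le\ell/\sqrt n .
\end{equation}
If $x\notin D'$, then $U_t-U_0$ is harmonic in a spherical disc of fixed radius
about $x$, so $K_t(x,x)=K_0(x,x)+o(1)$. Together with (\ref{tian}) this proves
the first claim.

Put $\delta(x)=K_t(x,x)-n\rho_t(x)$. Then
\[
\E_{\mathbb P_t}I_t(k)=\iint k(x,y)\big(\delta(x)\delta(y)-|K_t(x,y)|^2\big)d\mu_0\,d\mu_0 .
\]
The first term is $O(n^{-1/2}\log^{12}n)$. In the second, by (\ref{decay}), only
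$x\in D'$ and $|x-y|\le\ell/\sqrt n$ matter. The error in (\ref{near})
contributes $O(n^{-1/2}\log^{10}n)$. The square of the main term is radial about
$x$ and has integral $n\rho_t(x)$, which gives the result. \qed

For $k$ smooth off the diagonal of the sphere, let $\|k\|_*$ be the least constant
such that $|\nabla_x^a\nabla_y^bk|\le\|k\|_*d(x,y)^{-a-b}$ for $a,b\in\{0,1\}$,
the gradients being spherical. Fix a smooth function $\theta$ with
$0\le\theta\le1$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$k^L=k\,\theta(\sqrt n|x-y|/L)$.

\begin{lemma}\label{variance}
For $1\le L\le\sqrt n/100$,
\[
\Var_{\Q_0}I_0(k-k^L)\le C\|k\|_*^2\,n/L^2,\qquad\Var_{\Q_0}I_0(k)\le C\|k\|_*^2\,n .
\]
\end{lemma}

\pf Let $\|k\|_*=1$ and $k'=k-k^L$. Then $\|k'\|_*\le C$, and $k'$ vanishes for
$d(x,y)\le cL/\sqrt n$. Put $\tilde\xi=\xi-\E\xi$. Up to a constant,
$I_0(k')=\iint k'd\tilde\xi\,d\tilde\xi+2\xi(f)$, where
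$f(x)=\int k'(x,y)(K_0(y,y)-n)d\mu_0(y)$. By (\ref{tian}) the spherical gradient
of $f$ is bounded, so $\xi(f)$ has bounded variance.

The variance of the double integral is
\[
2\int k'(x,y)k'(z,w)\,d\mathcal C_2(x,z)\,d\mathcal C_2(y,w)+\int k'\otimes k'\,d\mathcal C_4,
\]
where $\mathcal C_j$ are the cumulant measures of $\xi$. By (\ref{dir}), the
positive form $\mathcal C_2$ is at most a constant times the Dirichlet form. The
same then holds for their tensor squares. With respect to spherical area, the
first term is therefore at most $C\iint|\nabla_x\nabla_yk'|^2\le Cn/L^2$. The
measure $\mathcal C_4$ is a finite signed sum of cyclic products
$K_0(x_1,x_2)\cdots K_0(x_j,x_1)\,d\mu_0^j$, $j\le4$, placed on partial
diagonals. By (\ref{decay}), its total variation on the set where two of the
points are at least $cL/\sqrt n$ apart is $O(ne^{-cL})$. This proves the first
bound.

For the second take $L=1$. Up to a constant, $I_0(k^1)$ is $\xi[k^1]$ plus the
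linear statistic of a bounded function. Both have variance $O(n)$; for the former
use Lemma \ref{pair} with $\nu=n\mu_0$. \qed

Define
\[
k_v(x,y)=\operatorname{Re}\frac{v(x)-v(y)}{x-y},\qquad
A_n(v)=\frac{I_0(k_v)-\E_{\Q_0}I_0(k_v)}{\sqrt n},\qquad\sigma(v)=\|\db v\|_2 .
\]

\begin{proposition}\label{LAN}
Under $\Q_0$, the variable $A_n(v)$ converges in law to a centered Gaussian of
variance $\sigma(v)^2$. For each real $t$ the densities $d\Q_t/d\Q_0$ are
uniformly integrable, and
\begin{equation}\label{lan}
\Lambda_t:=\log\frac{d\Q_t}{d\Q_0}=tA_n(v)-\frac{t^2}2\sigma(v)^2+o(1)
\qquad\text{in }L^2(\Q_0).
\end{equation}
In particular, $\tv(\Q_1,\Q_0)\to\erf(\sigma(v)/\sqrt8)$.
\end{proposition}

\pf Let $J_t=|\partial\Phi_t|^2-|\db\Phi_t|^2$ be the Jacobian of $\Phi_t$, and
let $l_t(x,y)=\log|(\Phi_t(x)-\Phi_t(y))/(x-y)|$. Since
$U_t(\Phi_t(x))-U_0(x)=2\int l_t(x,y)d\mu_0(y)$, a change of variables gives
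\begin{equation}\label{Lam}
\Lambda_t=I_0(l_t)+\xi(\log J_t)-c_n(t),
\end{equation}
where $c_n(t)$ is a normalizing constant and $c_n(0)=0$.

If $\Psi-\id=O(n^{-1/2})$ in $C^3$, then by Taylor's formula
\[
\log\Big|\frac{\Psi(x+z)-\Psi(x)}z\Big|
=\log\Big|\partial\Psi(x)+\db\Psi(x)\frac{\bar z}z\Big|
+(\text{odd in }z)+O(n^{-1/2}|z|^2).
\]
The first term on the right has circular mean $\log|\partial\Psi(x)|$. So Lemma
\ref{mean} applies to this pair function for $\Psi=\Phi_t^{\pm1}$, with
$\bar k=\log|\partial\Psi|$. In the same way it applies to $k_u$, where
$u=(\partial_t\Phi_t)\circ\Phi_t^{-1}$, with $\bar k=\frac12\dv u$.

Differentiate $\E_{\Q_0}e^{\Lambda_t}=1$ in $t$ and pass to the variables
$\Phi_t(z_i)$. This gives
\[
c_n'(t)=\E_{\mathbb P_t}\big(I_t(k_u)+\xi(\dv u)\big)
=\frac n2\int\dv u\,d\mu_t+o(1)=\frac n2\,\frac d{dt}\int\log J_t\,d\mu_0+o(1).
\]
Thus $c_n(t)=\frac n2\int\log J_t\,d\mu_0+o(1)$. By (\ref{Lam}) and Lemma
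\ref{mean},
\[
\E_{\Q_0}\Lambda_t=\frac n2\int\log\Big(1-\Big|\frac{\db\Phi_t}{\partial\Phi_t}\Big|^2\Big)d\mu_0+o(1)
\longrightarrow-\frac{t^2}2\sigma(v)^2 .
\]
Moreover $\|l_t-tn^{-1/2}k_v\|_*=o(n^{-1/2})$, and $\Var\xi(\log J_t)=O(1/n)$ by
(\ref{dir}). Lemma \ref{variance} now gives (\ref{lan}).

Next apply Lemma \ref{mean} under $\mathbb P_t$ with $\Psi=\Phi_t^{-1}$. Since
$|\partial\Psi|\circ\Phi_t=|\partial\Phi_t|/J_t$,
\[
\E_{\Q_t}\Lambda_t=n\int\Big(\log\frac{|\partial\Phi_t|}{J_t}+\frac12\log J_t\Big)d\mu_0+o(1)
\longrightarrow\frac{t^2}2\sigma(v)^2 .
\]
So $\E_{\Q_0}(\Lambda_te^{\Lambda_t})$ is bounded, which implies uniform
integrability. By Lemma \ref{variance} the variables $A_n(v)$ are tight. Any limit
point $A$ satisfies $\E e^{tA-t^2\sigma(v)^2/2}=1$ for all real $t$, and is
therefore the stated Gaussian. Finally,
$\tv(\Q_1,\Q_0)\to\frac12\E|e^{A-\sigma(v)^2/2}-1|=\erf(\sigma(v)/\sqrt8)$. \qed

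We identify vectors with complex numbers, so that $\nabla\psi=2\db\psi$ for real
$\psi$. Integration by parts gives
\begin{equation}\label{sig}
\sigma(\nabla\psi)=\tfrac12\|\Delta\psi\|_2,\qquad\psi\in C_c^\infty(D;\mathbb R).
\end{equation}
For such fields $A_n$ can be replaced by a statistic of finite range. Given
$R>0$, $\psi$ and $\chi\in C_c^\infty((0,\infty))$, let
\begin{equation}\label{T}
T_R(\xi)=\frac{\xi[k_R]}R,\qquad
k_R(x,y)=\chi(|x-y|)\,\nabla^2\psi\Big(\frac{x+y}{2R}\Big)[e,e],\qquad e=\frac{x-y}{|x-y|}.
\end{equation}

\begin{lemma}\label{finite}
Let $\psi\in C_c^\infty(D;\mathbb R)$, $R=\sqrt n$, $L\ge2$ and
$\chi(\varrho)=\theta(\varrho/L)(1-\theta(L\varrho))$. Then
\[
\limsup_{n\to\infty}\Var_{\Q_0}\big(A_n(\nabla\psi)-T_R(R\xi)\big)\le C/L^2,
\]
with $C$ independent of $L$.
\end{lemma}

\pf Let $v=\nabla\psi$. By Lemma \ref{variance} we may replace $k_v$ by $k_v^L$.
Up to a constant, $I_0(k_v^L)=\xi[k_v^L]-2\xi(f)$, where
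\[
f(x)=n\int k_v(x,x+z)\,\theta(R|z|/L)\,d\lambda(z).
\]
Here $\nabla f=O(L^2)$, so $\xi(f)/R$ is negligible by (\ref{dir}). Since
$k_v(x,y)=\nabla^2\psi(\frac{x+y}2)[e,e]+O(|x-y|)$, the difference
$k_v^L(x,y)-k_R(Rx,Ry)$ has two parts. One is bounded and has range $2/(LR)$. The
other is $O(L/R)$ and has range $2L/R$. By Lemma \ref{pair} with $\nu=n\mu_0$, the
first pair sum has variance at most $Cn/L^2$, and the variance of the second is
bounded in $n$. \qed

\section{Maps that nearly preserve the Ginibre process}\label{S4}

We now show that a Borel map cannot shift the statistic (\ref{T}) unless it makes
the process asymptotically singular to $G$. The law of $\phi^{-1}(G)$ does not
change when $\phi$ is followed by an isometry of the plane.

\begin{proposition}\label{rigid}
Fix a bounded convex domain $\Omega$, a number $\eta>0$, and functions
$\psi\in C_c^\infty(\Omega;\mathbb R)$ and $\chi\in C_c^\infty((0,\infty))$. Let
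$R\to\infty$ along a sequence, and let $\phi=\phi_R:R\Omega\to\C$ be injective
Borel maps such that $Y=\phi^{-1}(G)$ satisfies
\begin{equation}\label{ns}
\tv(Y,G\cap R\Omega)\le1-\eta .
\end{equation}
Then, after each $\phi$ has been followed by a suitable isometry,
$T_R(Y)-T_R(G)\to0$ in probability.
\end{proposition}

\pf Constants do not depend on $R$. Put $\nu(B)=\lambda(\phi(B))$ and
\[
\gamma(x,y)=e^{-|x-y|^2},\qquad\gamma_\phi(x,y)=e^{-|\phi(x)-\phi(y)|^2}.
\]
The process $Y$ is determinantal with kernel $\mathbb K(\phi(x),\phi(y))$ relative
to $\nu$, and its two--point function is $1-\gamma_\phi$. The measure $\nu$ is
finite, since otherwise $Y$ would be almost surely infinite.

\medskip\noindent\textbf{(i) One-- and two--point functions.} Let
$f=d(\nu-\lambda)/d(\nu+\lambda)$ on $R\Omega$ and $h=\int f^2d(\nu+\lambda)$. The
means of $Y(f)$ and $G(f)$ differ by $h$, and their variances are at most $h$. By
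(\ref{cheb}), $h\le C$. On $E=\{|f|\le1/2\}$ we have $d\nu=b\,d\lambda$ with
$1/3\le b\le3$, and
\begin{equation}\label{E}
(\lambda+\nu)(R\Omega\setminus E)\le C,\qquad\int_E(b-1)^2\le C .
\end{equation}
Now let $k$ equal $\gamma-\gamma_\phi$ when $x,y\in E$ and $|x-y|\le8$, and zero
otherwise. Then
\[
\E Y[k]-\E G[k]=\|k\|_2^2+\iint k\,(1-\gamma_\phi)(b\otimes b-1)\ge\|k\|_2^2-C\|k\|_2 .
\]
By Lemma \ref{pair} and (\ref{cheb}), $\|k\|_2\le C$. Put
\[
\delta(x,y)=\min\big(1,\big||\phi(x)-\phi(y)|^2-|x-y|^2\big|\big).
\]
For $|x-y|\le8$ we have $\delta\le C|\gamma-\gamma_\phi|$. With (\ref{E}) this
gives
\begin{equation}\label{energy}
\iint_{x,y\in R\Omega,\ |x-y|\le8}\delta^2\le C .
\end{equation}

\medskip\noindent\textbf{(ii) Local isometries.} For $j\in\mathbb Z^2$ with
$B_j=B(j,4)\subset R\Omega$, let $\varepsilon_j=\iint_{B_j\times B_j}\delta^2$. By
(\ref{energy}), $\sum\varepsilon_j\le C$. Call $j$ good if $\varepsilon_j$ is
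below a small absolute constant. For good $j$ there is an isometry $A_j$ with
\begin{equation}\label{Aj}
\int_{B_j}\min(1,|\phi-A_j|^2)\le C\varepsilon_j .
\end{equation}
To see this, average over three small discs in $B_j$ centered at the vertices of a
unit equilateral triangle. We find points $x_1,x_2,x_3$, one in each disc, with
\[
\sum_{i<i'}\delta(x_i,x_{i'})^2+\sum_i\int_{B_j}\delta(x_i,y)^2d\lambda(y)\le C\varepsilon_j .
\]
The side lengths of the triangle and of its image differ by
$O(\sqrt{\varepsilon_j})$. So there is an isometry $A_j$ with
$|\phi(x_i)-A_jx_i|\le C\sqrt{\varepsilon_j}$. Let $y\in B_j$ satisfy
$\delta_y:=\max_i\delta(x_i,y)<1$. Then $y'=A_j^{-1}\phi(y)$ satisfies
$|y'-x_i|^2-|y-x_i|^2=O(\sqrt{\varepsilon_j}+\delta_y)$ for each $i$. The
differences of these three relations form a uniformly invertible linear system for
$y'-y$. Hence $|y'-y|\le C(\sqrt{\varepsilon_j}+\delta_y)$, and (\ref{Aj})
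follows.

Write $j\sim j'$ for adjacent lattice points. An affine map $A$ satisfies
$\int_{B_j\cap B_{j'}}\min(1,|A|^2)\ge c\min(1,\sup_{B_j}|A|^2)$. So for good
$j\sim j'$,
\begin{equation}\label{nb}
\sup_{B_j}|A_j-A_{j'}|^2\le C(\varepsilon_j+\varepsilon_{j'}),
\end{equation}
and $A_j$, $A_{j'}$ have the same orientation.

\medskip\noindent\textbf{(iii) A global isometry.} Fix a convex domain $\Omega'$
with $\operatorname{supp}\psi\subset\Omega'\Subset\Omega$. At most $C$ lattice
points are not good. Surround each by a lattice square of side $2$. As long as two
squares are at distance less than $3$, replace them by a smallest lattice square
containing both. We end with at most $C$ disjoint squares of bounded size whose
interiors contain all the points that are not good.

Consider those squares that come within distance $10$ of $R\Omega'$. For large $R$
all their boundary lattice points are good. At each interior lattice point $j$ of
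such a square, define or redefine $A_j$ to be the isometry at its lower left
corner. Use (\ref{nb}) along the boundaries of the squares. Summing over lattice
points within distance $5$ of $R\Omega'$, we get
\[
\sum_j\int_{B_j}\min(1,|\phi-A_j|^2)+\sum_{j\sim j'}\sup_{B_j}|A_j-A_{j'}|^2\le C .
\]
Adjacent isometries still have the same orientation. After following $\phi$ by a
reflection if necessary, we may assume that $A_j$ preserves orientation at every
corner $j$ of a lattice cell meeting $R\Omega'$.

Let $\tilde\phi=\sum_j\zeta_jA_j$ on $R\Omega'$, where $\zeta_j$ is the bilinear
partition of unity of the lattice. Comparing $\tilde\phi$ on each cell with the
isometry at one corner, we obtain
\[
\|\nabla\tilde\phi\|_\infty+\int_{R\Omega'}\operatorname{dist}(\nabla\tilde\phi,SO(2))^2
+\int_{R\Omega'}\min(1,|\phi-\tilde\phi|^2)\le C .
\]
The theorem of Friesecke, James and M\"uller \cite[Theorem 3.1]{FJM} states that
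for every $H^1$ map $\Psi$ of a bounded Lipschitz domain in the plane there is a
rotation $O$ with
$\|\nabla\Psi-O\|_2\le C\|\operatorname{dist}(\nabla\Psi,SO(2))\|_2$. The constant
depends only on the domain and is invariant under dilations. After following
$\phi$ by a rigid motion, we may thus assume that $u=\tilde\phi-\id$ has mean zero
on $R\Omega'$ and that $\|\nabla u\|_2+\|\nabla u\|_\infty\le C$. Poincar\'e's
inequality gives $\|u\|_2\le CR$. Morrey's inequality with exponent $4$ gives
$\|u\|_\infty\le C\sqrt R$.

Let $E'=\{x\in E\cap R\Omega':|\phi(x)-\tilde\phi(x)|\le1\}$. On $E'$ put
$w=\phi-\id$ and $\beta=b-1$. On the rest of $R\Omega'$ put $w=u$ and $\beta=0$.
Then $|w-u|\le1$ and $\|w-u\|_2\le C$. Therefore
\begin{equation}\label{w1}
(\lambda+\nu)(R\Omega'\setminus E')\le C,\quad\|\beta\|_2\le C,\quad
\|w\|_2\le CR,\quad\|w\|_\infty\le C\sqrt R .
\end{equation}
Moreover, if $\chi$ is supported in $(0,M]$, then over pairs in $R\Omega'$
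\begin{equation}\label{w2}
\sup_{|x-y|\le M}|w(x)-w(y)|+\iint_{|x-y|\le M}|w(x)-w(y)|^2\le C .
\end{equation}

\medskip\noindent\textbf{(iv) Incompressibility.} We claim that for
$g\in C_c^\infty(\Omega';\mathbb R)$ and $g_R=g(\cdot/R)$,
\begin{equation}\label{inc}
\int g_R\,\beta=o(R),\qquad\int w\cdot\nabla g_R=o(R).
\end{equation}
By (\ref{varlin}) and (\ref{w1}), $G(g_R1_{E'})$ has bounded variance. On the
other hand $Y(g_R1_{E'})=G(\tilde g)$, where $\tilde g=g_R\circ\phi^{-1}$ on
$\phi(E')$ and $\tilde g=0$ elsewhere. We use Soshnikov's theorem
\cite[Theorem 1]{Sos}: for determinantal processes with Hermitian kernels, and
uniformly bounded test functions $f$ of bounded support, the normalized statistic
$\xi(f)$ is asymptotically normal if its variance tends to infinity and
$\E\,\xi(|f|)$ is bounded by a power of that variance. Here
$\E\,G(|\tilde g|)\le CR^2$. If $\Var G(\tilde g)\ge cR$ along a subsequence, the
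probability that $G(\tilde g)$ lies in any interval of a given length would tend
to zero, contrary to (\ref{ns}). Hence
\begin{equation}\label{vo}
\Var G(\tilde g)=o(R),
\end{equation}
and (\ref{cheb}) gives the first claim.

For the second we must show that $\phi$ is nearly onto. Let
$H=(R\operatorname{supp}g)\setminus\phi(E')$, and take
$g^0\in C_c^\infty(\Omega')$ equal to $1$ near $\operatorname{supp}g$. Let
$z\in H$. Brouwer's theorem, applied to $x\mapsto z-u(x)$, gives a point $x_0$
with $|x_0-z|\le C\sqrt R$ and $\tilde\phi(x_0)=z$. By (\ref{w1}), a disc of
sufficiently large fixed radius about $x_0$ meets $E'$ in a set of measure at
least $1$. The image of this set under $\phi$ has measure at least $1/3$ and lies
within a bounded distance of $z$, and $\tilde g^0=1$ on it. Since
$\tilde g^0(z)=0$, formula (\ref{varlin}) gives
$\Var G(\tilde g^0)\ge c\lambda(H)$. By (\ref{vo}), $\lambda(H)=o(R)$.
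Consequently, by Taylor's formula and (\ref{w1}),
\[
\int g_R=\int_{E'}g_R(x+w(x))\,b(x)\,d\lambda(x)+o(R)
=\int g_R+\int g_R\,\beta+\int w\cdot\nabla g_R+o(R).
\]
Indeed, the omitted terms are bounded by a constant times
$1+R^{-2}\|w\|_2^2+R^{-1}\|w\|_2\|\beta\|_2$. This proves (\ref{inc}).

\medskip\noindent\textbf{(v) The mean.} Write $k=k_R$ and $Y'=Y\cap E'$. For large
$R$, $k$ is supported in $R\Omega'\times R\Omega'$. By (\ref{w1}), discs of radius
$M$ have bounded $\nu$--measure in $R\Omega'$, and $\E|Y[k]-Y'[k]|\le C$. So we
may replace $Y$ by $Y'$. On $E'\times E'$ we have
\begin{align*}
(1-\gamma_\phi)\,b\otimes b-(1-\gamma)
&=2\gamma\,(x-y)\cdot(w(x)-w(y))+(1-\gamma)(\beta(x)+\beta(y))\\
&\quad+O\big(|w(x)-w(y)|^2+\beta(x)^2+\beta(y)^2\big).
\end{align*}
Multiply by $k$ and integrate. By (\ref{w1}), (\ref{w2}) and symmetry,
\[
\E Y'[k]-\E G[k]=4\int w\cdot a_1+2\int\beta\,a_2+O(1),
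\]
where
\[
a_1(x)=\int k(x,y)\gamma(x,y)\,(x-y)\,d\lambda(y),\qquad
a_2(x)=\int k(x,y)(1-\gamma(x,y))\,d\lambda(y).
\]
Expand the Hessian in (\ref{T}) about $x/R$. Over the unit circle, the means of
$\nabla^2\psi[e,e]$, $\nabla^2\psi[e,e]\,e$ and $\nabla^3\psi[e,e,e]\,e$ are
$\frac12\Delta\psi$, $0$ and $\frac38\nabla\Delta\psi$. So, with $g=\Delta\psi$
and constants $c_1,c_2$ that depend only on $\chi$,
\[
a_1=c_1\nabla g_R+O(R^{-2}),\qquad a_2=c_2\,g_R+O(R^{-1}).
\]
Since $\|w\|_1\le CR^2$ and $\|\beta\|_1\le CR$, (\ref{inc}) yields
$\E Y'[k]-\E G[k]=o(R)$.

\medskip\noindent\textbf{(vi) The variance.} We have $Y'[k]-G[k]=G[\tilde k-k]$,
where $\tilde k(\phi(x),\phi(y))=k(x,y)$ for $x,y\in E'$ and $\tilde k=0$
elsewhere. By a change of variables,
\[
\|\tilde k-k\|_2^2=\|k\|_2^2+\iint_{E'\times E'}
\big(k(x,y)^2-2k(x,y)\,k(\phi(x),\phi(y))\big)\,b(x)b(y).
\]
Since $\chi$ vanishes near $0$, the function $k$ is smooth, and on $E'\times E'$
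\[
|k(\phi(x),\phi(y))-k(x,y)|\le C|w(x)-w(y)|+C\,\frac{|w(x)|+|w(y)|}R .
\]
By (\ref{w1}), (\ref{w2}) and the Cauchy--Schwarz inequality, it costs $O(R)$ to
replace $k(\phi(x),\phi(y))$ by $k(x,y)$, then $b$ by $1$, and then $E'$ by
$R\Omega'$. After these replacements the right side is zero. Thus
$\|\tilde k-k\|_2^2=O(R)$. The sections of the support of $\tilde k-k$ have
measure at most $4M^2$, so Lemma \ref{pair} gives $\Var(Y'[k]-G[k])=O(R)$.
Together with (v), this shows that $(Y[k]-G[k])/R\to0$ in probability. \qed

\section{Proof of Theorem \ref{main}}\label{S5}

By monotonicity in the window it suffices to treat $0<s<\infty$. An affine change
of variable reduces us to $p=0$ and $\rho(0)=1$. Since
$\|\kappa_m\|_{a\Omega}=a^{m+3}\|\kappa_m\|_\Omega$, we may also assume that
$\overline\Omega\subset D$. Denote the right side of (\ref{limit}) by $d_s$.

Let $r=r(N)$ be any sequence such that $\sqrt N\,r^{m+3}\to s$ and $n=Nr^2$ is an
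integer. We shall prove that for every $0<\varepsilon<1/2$,
\begin{equation}\label{goal}
\limsup_{N\to\infty}\mathcal D\big(X_N;(1-\varepsilon)r\Omega\big)\le d_s\le
\liminf_{N\to\infty}\mathcal D\big(X_N;(1+\varepsilon)r\Omega\big),
\end{equation}
with smooth equal--area maps in the first inequality. The theorem follows by
applying (\ref{goal}) to sequences $r\sim r_N/(1\mp2\varepsilon)$, with the
corresponding values of $s$, and letting $\varepsilon\to0$. Note that
$\sqrt n\,r^{m+2}\to s$ and $N=O(n^{3/2})$. We put $R=\sqrt n$.

Part \textbf{I} constructs the unfolding. Part \textbf{II} shows that no other
map does better.

\medskip\noindent\textbf{I. Construction of the unfolding.} Let
$\psi_\Omega\in H_0^2(\Omega)$ solve $\Delta^2\psi_\Omega=2s\kappa_m$, and extend
it by zero. By (\ref{norm}), $\|\Delta\psi_\Omega\|_2=2s\|\kappa_m\|_\Omega$. For
$a>1$ the function $a^{m+4}\psi_\Omega(\cdot/a)$ solves the same equation in
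$a\Omega$ and is smooth there. Take $a$ close to $1$ and mollify this function
away from $\overline\Omega$. We get $\psi\in C_c^\infty(D;\mathbb R)$ with
\begin{equation}\label{bih}
\Delta^2\psi=2s\kappa_m\quad\text{on a convex neighborhood }\Omega_1\subset D
\text{ of }\overline\Omega,
\end{equation}
and with $\frac12\|\Delta\psi\|_2$ as close to $s\|\kappa_m\|_\Omega$ as we wish.

We first make a conformal change of variable. Since
$\Delta\log\rho=-2\kappa_m+O(|z|^{m+1})$, Taylor's formula gives
\[
\log\rho=2\operatorname{Re}h_0+q+O(|z|^{m+3}).
\]
Here $h_0$ is a holomorphic polynomial with $h_0(0)=0$, and $q$ is a real
homogeneous polynomial of degree $m+2$ with $\Delta q=-2\kappa_m$. The local
inverse $F$ of $z\mapsto\int_0^ze^{h_0}$ satisfies
$(\rho\circ F)|F'|^2=1+q+O(|z|^{m+3})$. By (\ref{bih}), $sq+\Delta\psi$ is
harmonic on $\Omega_1$. Write it as $-2\operatorname{Re}h'$ with $h$ holomorphic,
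and set
\[
F_N(z)=F\big(r(z+h(z)/R)\big),\qquad\tilde\rho=r^{-2}(\rho\circ F_N)|F_N'|^2 .
\]
On compact subsets of $\Omega_1$ the map $F_N$ is univalent for large $N$, and,
with all derivatives,
\[
\tilde\rho=1+\frac{sq+2\operatorname{Re}h'}R+o(R^{-1})=1-\frac{\Delta\psi}R+o(R^{-1}).
\]

Next we flatten $\tilde\rho$. Let $\Psi=\id+\nabla\psi/R$, with Jacobian $J_\Psi$.
Then $f=J_\Psi\cdot(\tilde\rho\circ\Psi)-1$ is $o(R^{-1})$ in the same sense. Take
$\zeta\in C_c^\infty(\Omega_1)$ equal to $1$ near $\overline\Omega$, and define,
in real coordinates,
\[
\Theta(x_1,x_2)=\Big(x_1+\zeta(x_1,x_2)\int_{-\infty}^{x_1}(\zeta f)(t,x_2)\,dt,\ x_2\Big).
\]
The Jacobian of $\Theta$ is $1+f$ near $\overline\Omega$. Hence
$\Phi=\Psi\circ\Theta^{-1}$ carries $\lambda$ to $\tilde\rho\,\lambda$ on a fixed
convex neighborhood $\Omega_2$ of $\overline\Omega$. Moreover $\Phi=\id+v_n/R$
with $v_n\to\nabla\psi$ in $C_c^\infty(D)$. We apply Section \ref{S3} along this
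sequence, with $\Phi_1=\Phi$. Let $\xi^0$ and $\xi^1$ have laws $\Q_0$ and $\Q_1$.

On $\Omega_2$ both $NV\circ F_N$ and $nU_1$ have Laplacian $4n\tilde\rho$. Dilate
by $R$ and change the gauge. By Lemma \ref{local}(b), the kernels of
$F_N^{-1}(X_N)$ and of $\mathbb P_1$ then differ by $O(e^{-cR})$ on the dilate of
a smaller fixed neighborhood of $\overline\Omega$. By Lemma \ref{tv}, the two
processes there are at distance $O(Nne^{-cR})=o(1)$. Therefore
\begin{equation}\label{red}
\mathcal D\big(X_N;F_N\circ\Phi(\Omega)\big)=\mathcal D(\xi^1;\Omega)+o(1).
\end{equation}
The same two lemmas give
\begin{equation}\label{flat}
\tv(R\xi^0\cap R\Omega,\ G\cap R\Omega)\to0 .
\end{equation}
Since $r^{-1}F_N\circ\Phi\to\id$ in $C^1$ near $\overline\Omega$, for large $N$ we
have
\begin{equation}\label{sand}
(1-\varepsilon)r\Omega\subset F_N\circ\Phi(\Omega)\subset(1+\varepsilon)r\Omega .
\end{equation}

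The smooth map $\phi=R\,(F_N\circ\Phi)^{-1}$ carries $N\rho\,d\lambda$ to
$d\lambda$. By the two comparisons just made, its error on
$F_N\circ\Phi(\Omega)$ is at most $\tv(\Q_1,\Q_0)+o(1)$. By Proposition \ref{LAN}
and (\ref{sig}), this tends to $\erf(\frac12\|\Delta\psi\|_2/\sqrt8)$, which is as
close to $d_s$ as we wish. This proves the first inequality in (\ref{goal}).

\medskip\noindent\textbf{II. Optimality.} Fix one $\psi$ as above. By (\ref{red})
and (\ref{sand}) it remains to show that
$\liminf\mathcal D(\xi^1;\Omega)\ge d_s$. Suppose that, along a subsequence, there
are injective Borel maps $\phi:R\Omega\to\C$ such that $Y=\phi^{-1}(G)$ satisfies
\[
\tv(R\xi^1\cap R\Omega,\ Y)\longrightarrow d_*<1 .
\]
We must prove that $d_*\ge d_s$. By uniform integrability, events whose
$\Q_0$--probability tends to zero also have $\Q_1$--probability tending to zero.
So if $\tv(R\xi^0\cap R\Omega,Y)$ tended to $1$ along a subsequence, we would have
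$d_*=1$. In view of (\ref{flat}), condition (\ref{ns}) therefore holds for some
$\eta>0$ and all large $N$.

Let $\psi_1\in C_c^\infty(\Omega;\mathbb R)$ satisfy $\|\Delta\psi_1\|_2=2$ and
$\int\kappa_m\psi_1>0$. The variable $A_n(v)$ is real--linear in $v$. By
Proposition \ref{LAN} and (\ref{sig}), the pair $A_n(\nabla\psi_1)$,
$A_n(\nabla\psi)$ has a centered Gaussian limit under $\Q_0$. The first component
has variance $1$ and, by (\ref{bih}), the covariance is
\[
\tau=\frac14\int\Delta\psi_1\,\Delta\psi=\frac s2\int\kappa_m\psi_1 .
\]
By (\ref{lan}) and uniform integrability (Le Cam's third lemma),
$A_n(\nabla\psi_1)$ converges under $\Q_1$ to a Gaussian of mean $\tau$ and
variance $1$.

Let $T_R$ be the statistic (\ref{T}) built from $\psi_1$ and the cutoff of Lemma
\ref{finite}. For large $N$ it depends only on the points in $R\Omega$. Consider
the event
\[
\mathcal A=\big\{\xi:\ T_R(\xi)>\E T_R(R\xi^0)+\tau/2\big\}.
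\]
Let $N\to\infty$ and then $L\to\infty$. By Lemma \ref{finite}, the difference
$T_R(R\xi)-\E T_R(R\xi^0)-A_n(\nabla\psi_1)$ tends to zero in probability under
$\Q_0$, and hence under $\Q_1$. So, with $Z$ a standard Gaussian variable,
$\mathbb P(R\xi^1\in\mathcal A)$ tends to $\mathbb P(Z>-\tau/2)$. By (\ref{flat})
and Proposition \ref{rigid}, $\mathbb P(Y\in\mathcal A)$ tends to
$\mathbb P(Z>\tau/2)$. Consequently
\[
d_*\ge\mathbb P(|Z|<\tau/2)=\erf(\tau/\sqrt8).
\]
By (\ref{norm}), the supremum of $\tau$ over $\psi_1$ is $s\|\kappa_m\|_\Omega$.
Thus $d_*\ge d_s$, and (\ref{goal}) is proved. \qed

\appendix
\section{Proof of Corollary \ref{cor}}\label{SA}

(a) Choose $p\in W$ with $\kappa(p)\ne0$. For large $N$, the set $W$ contains the
disc of radius $N^{-1/7}$ about $p$. Apply Theorem \ref{main} with $m=0$ and
$s=\infty$.

(b) Shrinking $U$, we may assume that it is relatively compact in $\mathcal B$.
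Then $|f'|$ is bounded above and below. In the variable $x=\sqrt Nf(z)$ the
function $NV-|x|^2$ is harmonic on the simply connected domain $\sqrt Nf(U)$. The
set $\sqrt Nf(W)$ has area $O(N)$ and lies at distance at least $c\sqrt N$ from
the boundary of this domain. After a change of gauge, Lemmas \ref{local}(b) and
\ref{tv} bound the error of the map $\sqrt Nf$ by $CN^2e^{-c\sqrt N}$.

(c) If $\kappa\equiv0$ on $A$, then $\log\rho$ is harmonic, so that locally
$\rho=|f'|^2$ with $f$ univalent. By (a) and (b), the stated property is therefore
equivalent to $\kappa\equiv0$ on $A$. For a radial function this means that
$\rho=c|z|^{\alpha-2}$ with $c>0$ and $\alpha$ real. The radial solutions of
$\Delta V=4\rho$ form the first family if $\alpha\ne0$ and the second if
$\alpha=0$. For $V=|z|^\alpha$ one may take $f(z)=z^{\alpha/2}$, which is the
substitution of \cite{VPM1,VPM}. \qed

\end{document}
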